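\documentclass[11pt,letterpaper]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

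\title{Minimax Regret for Every Mixture of Delay and Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating regret divides each loss equally between the action chosen just before the loss is revealed and the action chosen just after. Recent work shows that this lowers the minimax regret of the $d$-expert problem from $\Theta(\sqrt{T\log d})$ to $\Theta(\log d)$. We determine the minimax rate for every fixed way of dividing a loss among finitely many earlier and later actions. It is always $\Theta(T^{\alpha}\log^{1-\alpha}d)$, and we give an explicit formula for $\alpha\in[0,\frac12]$ in terms of the complex zeros of the polynomial whose coefficients are the weights. The same exponent governs online convex optimization with bounded convex losses, up to a logarithmic factor.

The formula attributes the benefit of alternation to a zero on the unit circle. It also shows that every fraction in $(0,\frac12)$ with odd denominator is a minimax exponent, and that regret can be independent of $T$ even when almost all of the weight falls on actions chosen before the loss is known. We give two applications. When a learner's actions pass through a stable linear averaging system, we find the exact amount of lookahead needed for regret independent of $T$. In network games with any fixed number of players and nonsmooth convex losses, we obtain simultaneous dynamics that approach coarse correlated equilibrium at rate $\order(\frac{d\log T}{T})$.
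\end{abstract}

\section{Introduction}\label{sec:introduction}

The regret that an online learner can guarantee depends on which of its actions pays for each loss. Suppose that $x_t$ is chosen after seeing $f_1,\dots,f_{t-1}$. If $f_t$ is charged to $x_t$, the minimax regret with $d$ experts is $\Theta(\sqrt{T\log d})$~\cite{cesa2006}. Charging it to an earlier action is the same as delaying the feedback, and the order in $T$ is unchanged~\cite{weinberger2002}. Charging it to $x_{t+1}$ gives the learner lookahead, and the regret vanishes~\cite{kalai2005}.

Alternating play in two-player games~\cite{tammelin2014,wibisono2022} leads to a mixture of these cases, in which $f_t$ is charged to both $x_t$ and $x_{t+1}$. Upper bounds of order $T^{1/3}$ for this \emph{alternating regret} were obtained in~\cite{cevher2023,hait2025}. Zhang~\cite{zhang2026} and Tao and Zheng~\cite{tao2026} then proved that its minimax rate is $\Theta(\log d)$, so a learner that knows only half of its next charge has regret independent of the horizon.

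These proofs rest on a cancellation between two equal weights, and they leave open what the phenomenon depends on. One might guess that at least half of the weight must fall on informed actions, that the players must take turns, or that $\sqrt T$ and $\order(1)$ are the only possible rates. All three guesses turn out to be wrong. To settle them we charge $f_t$ to $x_{t+k}$ with an arbitrary weight $a_k\ge0$, where $k$ may have either sign, and ask:

\begin{center}
\emph{What is the minimax regret for an arbitrary mixture of delay and lookahead?}
\end{center}

\paragraph{Contributions.}
We answer this question for every finitely supported sequence of weights. Let $-D\le0$ be the smallest index with positive weight, and let $P(\zeta)=\sum_ka_k\zeta^{k+D}$.

\begin{theorem}[Informal]\label{thm:informal}
Form a list of numbers from the zeros of $P$. A zero of multiplicity $m$ contributes $m$ copies of $\infty$ if it lies inside the unit circle, contributes $m,\frac m3,\frac m5,\dots$ if it lies on the circle, and contributes nothing otherwise. Let $\rho$ be the $(D+1)$-th largest entry, or $0$ if there is none, and let $\alpha$ be $1-\rho$ clipped to $[0,\frac12]$. For all $d\ge2$ and $T\ge\log_2d$, the minimax regret of the $d$-expert problem is
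\[
\Theta\bigl(T^{\alpha}\log^{1-\alpha}d\bigr),
\]
with constants depending only on the weights.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
$(a_{-2},a_{-1},a_0,a_1)\propto$ & Zeros of $P$ & Minimax regret & Source\\
\midrule
$(0,0,1,0)$ & none & $\sqrt{T\log d}$ & classical\\
$(0,0,1,1)$ & $-1$ & $\log d$ & \cite{zhang2026,tao2026}\\
$(0,0,b,1)$, $b>1$ & one outside & $\sqrt{T\log d}$ & Theorem~\ref{thm:informal}\\
$(0,1,b,1)$, $0<b<2$ & two on the circle & $\log d$ & Theorem~\ref{thm:informal}\\
$(0,1,2,1)$ & $-1$, double & $T^{1/3}\log^{2/3}d$ & Theorem~\ref{thm:informal}\\
$(0,1,b,1)$, $b>2$ & one inside, one outside & $\sqrt{T\log d}$ & Theorem~\ref{thm:informal}\\
$(1,3,3,1)$ & $-1$, triple & $T^{2/5}\log^{3/5}d$ & Theorem~\ref{thm:informal}\\
$(1,1,1,1)$ & three on the circle & $\log d$ & Theorem~\ref{thm:informal}\\
\bottomrule
\end{tabular}
\caption{Examples. Only the weight $a_1$ falls on an action chosen after the loss is revealed.}
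\end{table}

The results are organized as follows.
\begin{itemize}
\item In Section~\ref{sec:experts}, we prove Theorem~\ref{thm:informal}. The lower bound uses an oblivious adversary that cancels up to $D$ zeros of $P$ and slowly damps the oscillations caused by the remaining ones. For the upper bound, we count the zeros of nonnegative trigonometric polynomials to obtain an energy inequality for a single loss sequence, and then turn that inequality into a corrected version of Hedge.

\item In Section~\ref{sec:oco}, we extend the result to online convex optimization (OCO) and give two applications. The first concerns a learner whose actions are averaged by a linear system, possibly with infinite memory. Each zero of the transfer function inside the unit disk costs exactly one round of lookahead. The second concerns games. Hait et al.~\cite{hait2025} conjectured that going beyond two players requires a new alternation scheme or a new notion of regret. For games with pairwise interactions, a symmetric choice of weights provides such a notion, and the players can move simultaneously.
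\end{itemize}

\subsection{Related Works}

\paragraph{Alternating regret.}
Charging a loss to two consecutive actions originates in the analysis of alternating gradient and mirror descent~\cite{bailey2020,wibisono2022}. The adversarial problem on constrained domains was developed in~\cite{cevher2023,hait2025} and solved for experts and bounded convex losses in~\cite{zhang2026,tao2026}. Our starting point is Zhang's corrected potential~\cite{zhang2026}. From that paper we take the form of the update, namely exponential weights times a linear and a quadratic correction, and the passage to continuous domains. We also follow it in hiding the best expert bit by bit. In our setting the corrections must be constructed from $P$, may have memory that grows with $T$, and must be committed $D$ rounds in advance.

\paragraph{Delay, memory, and lookahead.}
Regret of order $\sqrt T$ is known for delayed feedback~\cite{weinberger2002,joulani2013}, for losses with memory~\cite{anava2015}, and, up to logarithmic factors, for online control~\cite{agarwal2019}. For strongly convex or quadratic costs, work on control with predictions gives dynamic regret bounds that decay exponentially in the prediction window~\cite{li2019,yu2020}. We consider a fixed comparator and losses without curvature, where the effect of lookahead has exact finite thresholds.

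\paragraph{Fast convergence in games.}
Optimistic methods achieve polylogarithmic~\cite{daskalakis2021,farina2022} and, more recently, constant~\cite{liu2026,abbadi2026} regret in multiplayer self-play. Recent analyses also give fast rates for alternating mirror descent~\cite{nan2026} and variants of regret matching~\cite{nguyen2026} in zero-sum self-play. These results use the smooth dependence of a player's loss on the other players' strategies. Our regret bounds hold for every loss sequence.

\paragraph{Linear systems.}
Our energy inequality is a dissipation inequality in the sense of Willems~\cite{willems1972}, and Cheung and Piliouras~\cite{cheung2021} relate such inequalities to regret in continuous time. The importance of zeros inside the unit disk is classical in stochastic control~\cite{astrom1970}. The root count behind our $\sqrt T$ lower bound is the one that decides whether a linear rational expectations model has multiple solutions~\cite{blanchard1980,onatski2006}. We are not aware of an earlier result that derives regret exponents from zeros on the circle.

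\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[T]=\{1,\dots,T\}$ and let $\Delta_d$ be the probability simplex. The symbols $\E_q$, $\Var_q$, and $\Cov_q$ refer to an expert drawn from $q$. Sequences are indexed by $\Z$, and a Laurent polynomial $S(\zeta)=\sum_iS_i\zeta^i$ acts on them by $(Sg)(n)=\sum_iS_i\,g(n-i)$. Unless stated otherwise, implicit constants depend only on the weights.

\paragraph{Problem setting.}
A \emph{timing profile} is a finitely supported sequence $a=(a_k)_{k\in\Z}$ with $a_k\ge0$ and $\sum_ka_k=1$. The learner acts in a compact convex set $\cX$ against convex losses $f_1,\dots,f_T:\cX\to[-1,1]$, and we put $f_t=0$ for $t\notin[T]$. For each $t\in\Z$, the action $x_t$ may depend on $(f_s)_{s<t}$ and on internal randomness. We define
\begin{equation}\label{eq:regret}
\Reg^a_T(u)\triangleq\sum_{t=1}^T\sum_{k\in\Z}a_k\bigl(f_t(x_{t+k})-f_t(u)\bigr),
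\qquad
\Reg^a_T\triangleq\sup_{u\in\cX}\Reg^a_T(u).
\end{equation}
The profile $a_0=a_1=\frac12$ gives one half of the alternating regret.

If $a_k=0$ for all $k\le0$, the learner knows the whole charge on each action before choosing it, and minimizing that charge gives nonpositive regret. We exclude this case. Let $D\ge0$ be the largest integer with $a_{-D}>0$, let $P(\zeta)\triangleq\sum_ka_k\zeta^{k+D}$, and let $M\triangleq\deg P$.

\paragraph{Expert problem.}
Here $\cX=\Delta_d$ and $f_t(p)=\ip{p}{\ell_t}$ with $\ell_t\in[-1,1]^d$. Define the \emph{effective losses} $z\triangleq P\ell$, so that $z_t=\sum_{n=0}^MP_n\ell_{t-n}$. Collecting the terms of \eqref{eq:regret} by action gives
\begin{equation}\label{eq:effective}
\Reg^a_T(u)=\sum_{t=1}^{T+M}\ip{p_{t-D}-u}{z_t},
\qquad\text{and}\qquad
\sum_tz_t=\sum_t\ell_t .
\end{equation}
The action charged with $z_t$ depends only on the losses up to round $t-D-1$.

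\paragraph{The exponent.}
The next definition, and all lemmas and propositions in Section~\ref{sec:experts}, apply to any integer $D\ge0$ and any real polynomial $P$ with $P(0)\ne0$ and $P(1)=1$. We use signed coefficients in Section~\ref{sec:memory}. The letter $\lambda$ ranges over the distinct zeros of $P$ with $|\lambda|<1$, and $\omega$ over those with $|\omega|=1$. Their multiplicities are $m_\lambda$ and $m_\omega$.

\begin{definition}\label{def:exponent}
The \emph{list} of $P$ is the multiset containing $m_\lambda$ copies of $\infty$ for each $\lambda$, and the numbers $m_\omega/(2k+1)$, $k=0,1,2,\dots$, for each $\omega$. Let $\rho$ be its $(D+1)$-th largest entry, with $\rho=0$ if it has at most $D$ entries. Set
\[
\alpha=\alpha(P,D)\triangleq\min\bigl\{\tfrac12,\max\{0,1-\rho\}\bigr\}.
\]
\end{definition}

Each $\omega$ contributes exactly $m_\omega$ entries larger than $\frac12$, and exactly $\lceil m_\omega/2\rceil$ entries that are at least $1$. For $P=(\frac{1+\zeta}2)^m$ with $D<m\le2D$ we get $\alpha=1-\frac m{2D+1}$. Thus every fraction in $(0,\frac12)$ with odd denominator occurs.

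Both bounds use the following estimate. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.

\begin{lemma}\label{lem:cutoff}
Let the Laurent polynomial $S$ vanish to order at least $m$ at $\zeta_0\ne0$, and let $\pi$ be a polynomial of degree at most $r$.
\begin{enumerate}
\item If $r<m$, then $S$ annihilates the sequence $\pi(n)\zeta_0^{-n}$.
\item If $|\zeta_0|=1$ and $N\ge1$, then $S$ maps $\pi(n)\zeta_0^{-n}\chi(n/N)$ to a sequence with $\order(N)$ nonzero terms, each of size $\order(N^{r-m})$. The constants do not depend on $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S'\cdot(1-\zeta/\zeta_0)^m$. The factor $1-\zeta/\zeta_0$ maps $b(n)\zeta_0^{-n}$ to $(b(n)-b(n-1))\zeta_0^{-n}$, which proves the first claim. An $m$-th difference is bounded by the supremum of the $m$-th derivative. For $\pi(x)\chi(x/N)$, the Leibniz rule bounds that derivative by $\order(N^{r-m})$.
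\end{proof}

\section{Delay and Lookahead in the Expert Problem}\label{sec:experts}

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix a timing profile. For every $d\ge2$, every $T\ge\log_2d$, and every possibly randomized learner, some oblivious loss sequence gives $\E[\Reg^a_T]=\Omega(T^\alpha\log^{1-\alpha}d)$.
\end{theorem}

Suppose that the adversary draws a random sign and adds that multiple of a sequence $g(0),g(1),\dots$ to the upcoming losses. The effective losses change by the same multiple of $Pg$. The first $D+1$ terms of this change are charged to actions that have already been chosen, while the learner can exploit all later terms. The adversary therefore wants $g=Q/P$ for a polynomial $Q$ of degree at most $D$.

The losses must also stay bounded. A zero of $P$ inside the circle makes $g$ grow exponentially, so $Q$ has to cancel it. An uncancelled zero on the circle causes at most polynomial growth, which the adversary can damp at the price of a small predictable term. Definition~\ref{def:exponent} describes the best way to spend the $D$ zeros of $Q$.

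\begin{lemma}\label{lem:scalar}
Suppose $\alpha>0$, and fix $b\ge1$. For all sufficiently large $T$, there is a random sequence $\ell_1,\dots,\ell_T\in[-1,1]$ such that every learner with actions $x_t\in[-b,b]$ satisfies
\[
\E\Bigl[\sum_tx_{t-D}z_t+\Bigl|\sum_tz_t\Bigr|\Bigr]=\Omega(T^\alpha),\qquad\text{where }z=P\ell.
\]
The constants depend only on $P$, $D$, and $b$.
\end{lemma}

\begin{proof}
\emph{The response to one sign.}
Let $r_\omega$ be the number of entries contributed by $\omega$ that are strictly larger than $1-\alpha$. Then $r_\omega\le m_\omega$ and $m_\omega/(2r_\omega+1)\le1-\alpha$. Since $1-\alpha\ge\rho$, the real polynomial
\[
Q(\zeta)\triangleq\prod_\lambda(\zeta-\lambda)^{m_\lambda}\prod_\omega(\zeta-\omega)^{r_\omega}
\]
has degree at most $D$. Also $Q(1)\ne0$, because $P(1)\ne0$. Call $\omega$ \emph{active} if $r_\omega<m_\omega$. No zero is active when $\alpha=\frac12$. By partial fractions, the Taylor coefficients of $Q/P$ are
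\[
g_0(n)+\sum_{\omega\text{ active}}\pi_\omega(n)\omega^{-n},\qquad n\ge0,
\]
where $g_0$ decays exponentially and $\deg\pi_\omega\le m_\omega-r_\omega-1$.

For a small constant $c_1>0$, put $\epsilon\triangleq(c_1/\sqrt T)^{1-2\alpha}\le1$. For active $\omega$, define $N_\omega$ by $N_\omega^{m_\omega-r_\omega-1/2}=1/\epsilon$. For large $T$ we have $N_\omega\ge M+D$. Set $g(n)=0$ for $n<0$, and
\[
g(n)\triangleq g_0(n)+\sum_{\omega\text{ active}}\pi_\omega(n)\omega^{-n}\chi(n/N_\omega),\qquad n\ge0.
\]
This sequence is real, since conjugate zeros receive the same cutoff. It satisfies $\|g\|_\infty=\order(1/\epsilon)$.

Write $(Pg)(n)=Q_n+e(n)$. If no zero is active, then $e=0$. Otherwise, $e(n)=0$ for $n\le M+D$, because the cutoffs have not yet taken effect. For larger $n$, the first part of Lemma~\ref{lem:cutoff} shows that $e$ is the image under $P$ of the terms containing $\chi$. The second part gives
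\begin{equation}\label{eq:leak}
\|e\|_2=\sum_{\omega\text{ active}}\order\bigl(N_\omega^{-r_\omega-1/2}\bigr)
=\order\bigl(\epsilon^{1/(1-2\alpha)}\bigr)=\order\bigl(c_1/\sqrt T\bigr).
\end{equation}
Here we used $\frac{2m_\omega-2r_\omega-1}{2r_\omega+1}\le1-2\alpha$. The implicit constants do not depend on $c_1$.

\emph{Keeping the losses bounded.}
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and let $c_2>0$ be a small constant. Define recursively
\[
\ell^{(s)}_t\triangleq c_2\epsilon\sum_{1\le s'<s}g(t-s')\xi_{s'},
\qquad
\xi_s\triangleq\sigma_s\cdot\mathbf 1\Bigl\{\sup_{t\ge s}|\ell^{(s)}_t|\le\tfrac12\Bigr\}.
\]
Thus $\ell^{(s)}$ is the adversary's plan before round $s$, and a new sign is used only when the plan leaves room for it. Put $\xi_s=0$ for $s\le0$. The adversary plays $\ell_t\triangleq\ell_t^{(t+1)}$ for $t\in[T]$. If $c_2\epsilon\|g\|_\infty\le\frac12$, induction on $s$ gives $\sup_{t\ge s}|\ell^{(s+1)}_t|\le1$. Hence $|\ell_t|\le1$.

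The $\xi_s$ are martingale differences bounded by $1$. We claim that $\Pr(\xi_s\ne0)\ge\frac12$. The term $g_0$ contributes $\order(c_2\epsilon)$ to $|\ell_t^{(s)}|$. An active $\omega$ contributes a term of modulus $c_2\epsilon|X(t)|$, where
\[
X(t)\triangleq\sum_{s'<s}\beta(t-s')\omega^{s'}\xi_{s'},\qquad \beta(n)\triangleq\pi_\omega(n)\chi(n/N_\omega).
\]
We have $X(t)=0$ for $t\ge s+2N_\omega$. Orthogonality of the $\xi_{s'}$ gives
\[
\E|X(t+1)-X(t)|\le\Bigl(\sum_n|\beta(n+1)-\beta(n)|^2\Bigr)^{1/2}=\order\bigl(N_\omega^{m_\omega-r_\omega-3/2}\bigr).
\]
Summing $\order(N_\omega)$ increments yields $\E\sup_{t\ge s}|X(t)|=\order(1/\epsilon)$. Therefore $\E\sup_{t\ge s}|\ell_t^{(s)}|=\order(c_2)$, and Markov's inequality proves the claim for small $c_2$.

\emph{The regret.}
Let $S_t\triangleq\sum_{s\le t}\xi_s$. The claim gives $\E S_T^2\ge T/2$. Since $\E S_t^4\le\E S_{t-1}^4+6(t-1)+1$, we also have $\E S_T^4\le3T^2$. By H\"older's inequality,
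\[
\E|S_T|\ge(\E S_T^2)^{3/2}/(\E S_T^4)^{1/2}\ge\sqrt T/5.
\]
For $t\le T$ we have $z_t=c_2\epsilon\sum_n(Q_n+e(n))\xi_{t-n}$, and the remaining $M$ effective losses are $\order(1)$. The action $x_{t-D}$ is uncorrelated with $\xi_{t-n}$ for $n\le D$. Moreover, $\E|\sum_ne(n)\xi_{t-n}|\le\|e\|_2$, and $\sum_{t\le T}\sum_nQ_n\xi_{t-n}=Q(1)S_T+\order(1)$. The expectation in the lemma is therefore at least
\[
c_2\epsilon\Bigl(|Q(1)|\sqrt T/5-(b+1)T\|e\|_2\Bigr)-\order(1).
\]
By \eqref{eq:leak}, for small $c_1$ and large $T$ this is $\Omega(\epsilon\sqrt T)=\Omega(T^\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First consider $\cX=[-1,1]$ with $f_t(x)=\ell_tx$. By \eqref{eq:effective}, the regret is the quantity in Lemma~\ref{lem:scalar}. A single uniform sign followed by zeros also forces expected regret at least $1-\sum_{k\ge1}a_k>0$. Together, the two constructions force expected regret $\Omega(L^\alpha)$ for every horizon $L\ge1$, including when $\alpha=0$.

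Now let $r=\lfloor\log_2d\rfloor$, and label the experts by strings in $\{\pm1\}^r$, using every string at least once. Form $r$ consecutive segments of length $L=\lfloor T/r\rfloor$, and set the remaining losses to zero. In segment $j$, draw an independent copy of the scalar sequence, and give each expert that sequence multiplied by its $j$-th sign.

The best expert chooses the best sign for each segment. Hence $\Reg_T^a$ is a sum of $r$ scalar regrets, where the $j$-th scalar action is the mean of the $j$-th sign under $p_t$. Conditionally on the other segments, these actions form a valid scalar learner. Thus $\E[\Reg_T^a]=\Omega(rL^\alpha)$, and averaging gives a fixed loss sequence with the same bound.
\end{proof}

\subsection{Upper Bound}\label{sec:upper}

\paragraph{An energy inequality.}
Hedge on the effective losses pays a stability cost proportional to the sum of their variances. To recover this cost, we look for a bounded bet $K_t$ that is known $D+1$ rounds in advance and earns about $z_t^2$. For alternation, $z_t=\frac12(\ell_t+\ell_{t-1})$, and such a bet comes from the identity
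\begin{equation}\label{eq:alt-identity}
-\tfrac14\ell_t^2+\tfrac14\ell_{t-1}^2=\ell_{t-1}z_t-z_t^2,
\end{equation}
whose left-hand side telescopes. The next proposition provides a substitute for every profile. It trades the size $\Lambda$ of the bet against an error $\mu$ per round.

\begin{proposition}\label{prop:energy}
There is an integer $H\ge0$ with the following property. For $\Lambda\ge1$, let $\mu\triangleq\Lambda^{2-1/\alpha}$ if $\alpha>0$, and $\mu\triangleq0$ if $\alpha=0$. There are linear forms $K_t$ in $(\ell_s)_{s\le t-D-1}$ and quadratic forms $W_t$ in $(\ell_s)_{s\le t}$ such that every scalar sequence with $|\ell_s|\le2$ and $\ell_s=0$ for $s\le0$ satisfies
\begin{align}
|K_t|+|W_t|&=\order(\Lambda),\label{eq:energy-size}\\
W_t-W_{t-1}&\le K_tz_t-z_t^2+\order(\mu),\label{eq:energy-main}\\
|W_t-W_{t-1}|&=\order\Bigl(\Lambda\sum_{n=0}^H|z_{t-n}|+\mu\Bigr).\label{eq:energy-step}
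\end{align}
Here $z=P\ell$, and $H$ and the implicit constants depend only on $P$ and $D$.
\end{proposition}

The proof is in Appendix~\ref{app:experts}. It constructs a kernel $\theta$ that $P$ nearly annihilates, so that $\sum_{s,t}\theta(t-s)z_sz_t$ is small. The terms with $|t-s|>D$ are the winnings of an admissible bet. By taking the opposite bet, the learner collects the terms with $|t-s|\le D$. For the profile proportional to $(1,2,1)$, for example, one can take $\theta(n)=(-1)^n(1-n^2)\chi(n/\Lambda)$. Since $\theta(0)=1$ and $\theta(\pm1)=0$, the collected terms are exactly $\sum_tz_t^2$.

\paragraph{Algorithm walkthrough.}
Write $K_t(i)$ for the linear form evaluated on the losses of expert $i$. Write $W_t(i,j)$ for the quadratic form evaluated on the difference between the losses of experts $i$ and $j$. Algorithm~\ref{alg:main} maintains exponential weights $q_t$ for the effective losses and tilts them against $K$. A second, smaller correction accounts for the change in the average of $W$ caused by the movement of the weights. For identity~\eqref{eq:alt-identity} and $B=2$, this is the update of~\cite{zhang2026} with learning rate $\eta/2$.

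\begin{algorithm}[h]
\caption{Corrected Hedge for a timing profile}\label{alg:main}
\DontPrintSemicolon
\KwIn{prior $q_0$, forms $K_t,W_t$ from Proposition~\ref{prop:energy}, parameters $\eta,B>0$}
Set $R_0=0$, and set $p_t=q_t=q_0$ for $t\le0$.\;
\For{$t=1,2,\dots$}{
Compute $c_t(i)=K_{t+D}(i)-\eta\,\E_{j\sim q_{t-1}}[W_{t-1}(i,j)]$ for every expert $i$.\;
Play $p_t(i)=q_{t-1}(i)\bigl(1-B\eta\,(c_t(i)-\E_{q_{t-1}}[c_t])\bigr)$ and observe $\ell_t$.\;
Set $R_t=R_{t-1}-z_t$ and $q_t(i)\propto q_0(i)\exp(\eta R_t(i))$.\;
}
\end{algorithm}

The vector $p_t$ depends only on $\ell_1,\dots,\ell_{t-1}$ and has total mass one. For $\eta\le1$, \eqref{eq:energy-size} gives
\begin{equation}\label{eq:feasible}
p_t/q_{t-1}=1+\order(B\eta\Lambda),
\end{equation}
so $p_t$ is a distribution when $B\eta\Lambda$ is small enough.

\paragraph{The corrected potential.}
Define
\[
F(R)\triangleq\frac1\eta\log\E_{q_0}\bigl[e^{\eta R}\bigr],\qquad
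C_t\triangleq\frac12\E_{i,j\sim q_t}[W_t(i,j)],\qquad
U_t\triangleq F(R_t)+B\eta C_t,
\]
where $i$ and $j$ are independent. Because of the delay, the decrease of $U_t$ need not cover the learner's loss in each round. It does so up to variances from a bounded window of earlier rounds, and these can be paid for after summing.

\begin{lemma}\label{lem:one-step}
Let $\eta\le1$, and put $v_t\triangleq\sum_{s=t-D-H}^t\Var_{q_{t-D-1}}(z_s)$. For every $t\ge1$,
\[
\ip{p_{t-D}}{z_t}\le U_{t-1}-U_t-B\eta\Var_{q_{t-D-1}}(z_t)+\order\bigl(\eta(1+B\eta\Lambda)v_t+B\eta\mu\bigr).
\]
The implicit constant depends only on $P$ and $D$.
\end{lemma}

This lemma is also proved in Appendix~\ref{app:experts}. It holds for an arbitrary probability space of experts with measurable losses in $[-1,1]$, and so does the following consequence.

\begin{proposition}\label{prop:master}
There is a constant $B$ such that, for every sufficiently small constant $c_0>0$ and every $\Lambda\ge1$, Algorithm~\ref{alg:main} with $\eta=c_0/\Lambda$ plays valid distributions and satisfies
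\[
\sum_{t=1}^{T+M}\ip{p_{t-D}}{z_t}\le-F\Bigl(-\sum_{t=1}^T\ell_t\Bigr)+\order\Bigl(1+\frac{\mu T}{\Lambda}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $V\triangleq\sum_{t=1}^{T+M}\Var_{q_{t-D-1}}(z_t)$. If $|t-s|\le D+H$, then $q_t/q_s=\order(1)$. Since $\Var_q(y)=\min_{c\in\R}\E_q[(y-c)^2]$, variances under $q_t$ and $q_s$ are within a constant factor of each other. Hence $\sum_{t=1}^{T+M}v_t=\order(V)$. Summing Lemma~\ref{lem:one-step} gives
\[
\sum_{t=1}^{T+M}\ip{p_{t-D}}{z_t}\le U_0-U_{T+M}+\eta\bigl(A(1+B\eta\Lambda)-B\bigr)V+\order(B\eta\mu T)
\]
for a constant $A\ge1$ depending only on $P$ and $D$. Take $B=2A$, and take $c_0\le1/B$ small enough that \eqref{eq:feasible} is positive. The coefficient of $V$ is then nonpositive. Finally, $U_0=0$, $B\eta|C_{T+M}|=\order(1)$, and $R_{T+M}=-\sum_t\ell_t$.
\end{proof}

\paragraph{Regret guarantee.}
It remains to choose $\Lambda$.

\begin{theorem}\label{thm:upper}
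Fix a timing profile, $d\ge2$, and $T\ge\log_2d$. Run Algorithm~\ref{alg:main} with the uniform prior, $\Lambda=(T/\log_2d)^\alpha$, and $B,\eta$ as in Proposition~\ref{prop:master}. Then $\Reg_T^a=\order(T^\alpha\log^{1-\alpha}d)$ for every adaptive loss sequence.
\end{theorem}

\begin{proof}
We have $F(R)\ge\max_iR(i)-(\log d)/\eta$. Proposition~\ref{prop:master} and \eqref{eq:effective} therefore give $\Reg^a_T=\order(\Lambda\log d+\mu T/\Lambda)$. The second term is zero if $\alpha=0$, and equals $T\Lambda^{1-1/\alpha}=\Lambda\log_2d$ otherwise.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove Theorem~\ref{thm:informal}. For symmetric profiles, which have no lookahead on average, the answer has a simpler form.

\begin{corollary}\label{cor:symmetric}
Suppose $a_k=a_{-k}$ for all $k$, and let $\widehat a(x)=\sum_ka_k\cos(kx)$. If $\min\widehat a<0$, the minimax regret is $\Theta(\log d)$. If $\min\widehat a>0$, it is $\Theta(\sqrt{T\log d})$. If $\min\widehat a=0$, then $\alpha=\frac1{m+1}$, where $m$ is the highest order of a real zero of $\widehat a$.
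\end{corollary}

\begin{proof}
The polynomial $P$ has degree $2D$, its zeros are invariant under $\zeta\mapsto1/\zeta$, and $\widehat a(x)=e^{-iDx}P(e^{ix})$. So it has $D-\frac12\sum_\omega m_\omega$ zeros inside the circle. The number of list entries that are at least $1$ is thus $D+\frac12|\{\omega:m_\omega\text{ is odd}\}|$. This exceeds $D$ exactly when $\widehat a$ changes sign. Otherwise every $m_\omega$ is even, and the next entry is $\max_\omega\frac{m_\omega}{m_\omega+1}$, provided some $\omega$ exists.
\end{proof}

\begin{remark}[Why games need a zero on the circle]
Let two players take turns, choosing $x_1,y_1,x_2,y_2,\dots$, and weight the pair $(x_{t+k},y_t)$ by $a_k$. The first player has profile $(a_k)$. The second has profile $(a_{1-k})$, with parameter $D'=M-D-1$, and the zeros of its polynomial are the reciprocals of those of $P$. If no zero lies on the circle, both can guarantee $o(\sqrt T)$ adversarial regret only if $P$ has at least $D+1$ zeros inside and $D'+1$ outside. That requires $M+1$ zeros, which is impossible. Alternation uses the simplest polynomial with a zero on the circle.
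\end{remark}

\section{Delay and Lookahead in Online Convex Optimization}\label{sec:oco}

\subsection{Lower and Upper Bounds}

For a $d$-dimensional domain, $\log d$ is replaced by $L_{d,T}\triangleq d\log(1+T/d)$. This quantity lies between $\log2$ and $T$.

\begin{theorem}\label{thm:oco}
Fix a timing profile.
\begin{enumerate}
\item For $\cX=[-1,1]^d$ and $T\ge d$, every learner has $\E[\Reg_T^a]=\Omega(T^\alpha d^{1-\alpha})$ on some oblivious sequence of linear losses with values in $[-1,1]$.
\item For every $d$-dimensional compact convex set $\cX$, a deterministic learner guarantees $\Reg_T^a=\order(T^\alpha L_{d,T}^{1-\alpha})$ against all convex losses with values in $[-1,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bound, repeat the proof of Theorem~\ref{thm:lower} with $d$ segments, using coordinate $j$ in segment $j$.

For the upper bound, treat the points of $\cX$ as experts with the uniform prior, and play the mean $x_t$ of $p_t$. Since $a_k\ge0$, Jensen's inequality bounds the learner's total charge by the left-hand side of Proposition~\ref{prop:master}. Fix $u\in\cX$ and let $\delta=d/(d+T)$. As in~\cite{zhang2026,tao2026}, consider the set $(1-\delta)u+\delta\cX$. It has prior mass $\delta^d$, and $f_t\le f_t(u)+2\delta$ on it. Hence
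\[
-F\Bigl(-\sum_tf_t\Bigr)\le\sum_tf_t(u)+2T\delta+L_{d,T}/\eta .
\]
Since $T\delta\le L_{d,T}$, the regret is $\order(\Lambda L_{d,T}+\mu T/\Lambda)$. Choose $\Lambda=(T/L_{d,T})^\alpha$.
\end{proof}

\subsection{Memory and Lookahead}\label{sec:memory}

Suppose now that actions take effect gradually. In round $t$ the learner pays $f_t(\bar x_t)$, where
\[
\bar x_t=\sum_{n\ge0}\gamma_nx_{t-n},\qquad\gamma_n\ge0,\qquad\sum_n\gamma_n=1,
\]
and regret is measured against the best fixed action. The learner has \emph{lookahead} $h\ge0$, meaning that $x_t$ may depend on $(f_s)_{s<t+h}$ for every $t\in\Z$. We assume $\sum_{n\ge h}\gamma_n>0$, since otherwise the learner knows all consequences of each action.

Let the transfer function $G(\zeta)=\sum_n\gamma_n\zeta^n$ be rational, as it is when the weights come from a finite-dimensional linear system. Write $G=G_1/G_2$ in lowest terms with $G_1(1)=G_2(1)=1$. Put
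\[
P(\zeta)=\zeta^{\deg G_1}G_1(1/\zeta),\qquad D=\deg G_1-h,
\]
and let $\alpha=\alpha(P,D)$, with $\alpha=0$ if $D<0$.

\begin{theorem}\label{thm:memory}
In this setting, the minimax regret with $d\ge2$ experts and $T\ge\log_2d$ is $\Theta(T^\alpha\log^{1-\alpha}d)$, and both bounds of Theorem~\ref{thm:oco} hold. Let $\nu$ be the number of zeros of $G$ in the open unit disk, counted with multiplicity, and let $m_\omega$ be the multiplicities of its zeros on the circle. Then
\[
\alpha=\tfrac12\iff h\le\nu,
\qquad\qquad
\alpha=0\iff h\ge1+\nu+\sum_\omega\lfloor m_\omega/2\rfloor .
\]
\end{theorem}

The proof is in Appendix~\ref{app:oco}. For example, one round of lookahead gives $\order(\log d)$ regret for an exponential moving average, or for a uniform moving average of any fixed width $w$. In the latter case only a fraction $1/w$ of each loss is charged to an informed action. If the uniform average is applied twice, the regret is $\Theta(T^{1/3}\log^{2/3}d)$ for every $1\le h<w$, and becomes $\order(\log d)$ at $h=w$.

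\subsection{Games with Many Players}\label{sec:games}

In a \emph{network game}, each of $n\ge2$ players chooses $x^i$ from a compact convex set of dimension at most $d$. Player $i$ has loss $u_i(x)=\sum_{j\ne i}u_{ij}(x^i,x^j)$, where each $u_{ij}$ is convex in its first argument and $\sum_j\sup|u_{ij}|\le1$. The dependence on the second argument is arbitrary. The players move simultaneously, and after round $t\le T$ player $i$ observes $f^i_t=u_i(\cdot,x_t^{-i})$. A distribution over action profiles is an $\varepsilon$-coarse correlated equilibrium (CCE) if no player can lower its expected loss by more than $\varepsilon$ by switching to a fixed action.

\begin{corollary}\label{cor:games}
Let $\delta_1,\dots,\delta_n$ be bounded nonnegative random integers such that $\delta_i-\delta_j$ has the same law $a$ for all $i\ne j$. Let every player use the learner of Theorem~\ref{thm:oco} for the profile $a$. For an independent uniform $t\in[T]$, the law of $(x^1_{t+\delta_1},\dots,x^n_{t+\delta_n})$ is an $\varepsilon$-CCE with $\varepsilon=\order((L_{d,T}/T)^{1-\alpha})$. In particular:
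\begin{enumerate}
\item If $\delta$ is the indicator of a uniformly random set of $\lfloor n/2\rfloor$ players, then $\varepsilon=\order\bigl(\frac{d\log(1+T/d)}T\bigr)$, with a constant depending only on $n$.
\item If the $\delta_i$ are independent $\mathrm{Binomial}(m,\frac12)$ variables with $m\ge1$, then $\varepsilon=\order((L_{d,T}/T)^{2m/(2m+1)})$, with a constant depending only on $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix a player $i$ and a deviation $y$, and let $\bar\delta$ bound the offsets. The gain from deviating, multiplied by $T$, is
\[
\sum_{j\ne i}\E\sum_{t=1}^T\Bigl(u_{ij}(x^i_{t+\delta_i},x^j_{t+\delta_j})-u_{ij}(y,x^j_{t+\delta_j})\Bigr).
\]
In the $j$-th term, substitute $s=t+\delta_j$ and restore the range $s\in[T]$. This changes the total by at most $4\bar\delta$. Since $\delta_i-\delta_j$ has law $a$, the resulting sum is player $i$'s regret $\Reg^a_T(y)$, and Theorem~\ref{thm:oco} applies.

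In the first case, $a$ is supported on $\{-1,0,1\}$ with $a_{\pm1}=\frac{\lfloor n/2\rfloor\lceil n/2\rceil}{n(n-1)}>\frac14$. Thus $\widehat a(\pi)=1-4a_1<0$. In the second case, $\widehat a(x)=\cos^{2m}(x/2)$. Corollary~\ref{cor:symmetric} gives $\alpha=0$ and $\alpha=\frac1{2m+1}$, respectively.
\end{proof}

The first rate equals the two-player rate of~\cite{zhang2026,tao2026}, up to the constant. For general networks with this feedback and no smoothness, the best published rate that we know of is the one of order $T^{-1/2}$ implied by classical regret. Each player's bound in the proof holds whatever the other players do.

\section{Conclusion}

We determined the minimax rate of the expert problem, in both $T$ and $d$, for every finite timing profile and for every rational averaging system with lookahead. Classical, delayed, and alternating regret are special cases of one formula. Its intermediate exponents come from repeated zeros on the unit circle.

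Our constants depend on the profile, and they cannot be uniform because $\alpha$ is discontinuous in the weights. It would be useful to describe the crossover between rates when a zero is close to the circle. Our OCO bounds differ by a factor $\log^{1-\alpha}(1+T/d)$, which is known to be necessary in the upper bound for alternation~\cite{zhang2026,tao2026}. We have also not treated weights that change over time, or games whose interactions involve three or more players at once.

\appendix
\section{Omitted Details in Section~\ref{sec:experts}}\label{app:experts}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
If $\alpha=\frac12$, then $\mu=1$, and $K_t=W_t=0$ works. Assume $\alpha<\frac12$, so that $1-\alpha\le\rho$. Let $\kappa_\omega\ge1$ be the number of entries contributed by $\omega$ that are at least $1-\alpha$. Then
\begin{equation}\label{eq:count}
\sum_\lambda m_\lambda+\sum_\omega\kappa_\omega\ge D+1,
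\qquad
\frac{m_\omega}{2\kappa_\omega-1}\ge1-\alpha>\frac12 .
\end{equation}

\emph{Step 1: choosing a kernel.}
Let $\Phi_{\mathbb C}$ be the complex span of the sequences
\[
n^j\lambda^{-n}\ \text{ and }\ n^j\lambda^n\quad(0\le j<m_\lambda),
\qquad
n^j\omega^{-n}\quad(0\le j\le2\kappa_\omega-2).
\]
Since $P$ is real, this space is closed under conjugation and under $n\mapsto-n$. Let $\Phi$ consist of its real even elements. Let $\Psi$ be the set of finitely supported real even sequences $\psi$ whose transform $\widehat\psi(x)\triangleq\sum_n\psi(n)e^{inx}$ is positive for all real $x$. We claim that some $\phi\in\Phi$ and $\psi\in\Psi$ agree on $[-D,D]$.

Suppose not. Among the real even sequences on $[-D,D]$, the restrictions of $\Psi$ form a nonempty open convex cone that misses the subspace of restrictions of $\Phi$. By separation, there is a nonzero real even sequence $\tau$, supported on $[-D,D]$, such that
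\[
\sum_n\tau(n)\phi(n)=0\quad\text{for all }\phi\in\Phi,
\qquad
\sum_n\tau(n)\psi(n)\ge0\quad\text{for all }\psi\in\Psi.
\]
Nonnegativity of the Fej\'er kernel shows that $\psi(n)=(1-|n|/N)_+\cos(nx)+N^{-1}\mathbf 1\{n=0\}$ belongs to $\Psi$ for every integer $N\ge1$. Letting $N\to\infty$ gives $\widehat\tau(x)\ge0$ for all $x$.

Because $\tau$ is real and even, it annihilates all of $\Phi_{\mathbb C}$. Hence $\sum_n\tau(n)\zeta^n$ vanishes to order at least $m_\lambda$ at both $\lambda$ and $1/\lambda$, and to order at least $2\kappa_\omega-1$ at $\omega$. This function is nonnegative on the circle, so its zeros there have even order. Its order at $\omega$ is therefore at least $2\kappa_\omega$. By \eqref{eq:count}, it has at least $2D+2$ zeros in $\mathbb C\setminus\{0\}$, whereas it can have at most $2D$. This proves the claim.

Rescale $\phi$ and $\psi$ so that $\widehat\psi\ge1$. The Fej\'er--Riesz theorem~\cite{grenander1958} states that a nonnegative cosine polynomial equals $|\Gamma(e^{ix})|^2$ for some real polynomial $\Gamma$. We may therefore write $\widehat\psi(x)=1+|\Gamma(e^{ix})|^2$. Fix an integer $H\ge\max\{0,\deg\Gamma\}$. None of these objects depends on $\Lambda$.

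\emph{Step 2: cutting off the kernel.}
Call $\omega$ \emph{critical} if $2\kappa_\omega-1>m_\omega$. By \eqref{eq:count}, no zero is critical when $\alpha=0$. For each critical $\omega$, multiply the component of $\phi$ with frequency $\omega$ by $\chi(n/N_\omega)$, where
\[
N_\omega\triangleq(D+1)\,\Lambda^{1/(2\kappa_\omega-1-m_\omega)}.
\]
Call the resulting sequence $\theta$. Conjugate zeros receive the same cutoff, so $\theta$ is real and even. It agrees with $\psi$ on $[-D,D]$, and it is $\order(1)$ on each fixed interval, uniformly in $\Lambda$. Let $\theta^\ast$ be the image of $\theta$ under $P(\zeta)P(1/\zeta)$. We claim that
\begin{equation}\label{eq:kernel}
\sum_{n\ge0}|(P\theta)(n)|=\order(\Lambda),
\qquad
\sum_{n\in\Z}|\theta^\ast(n)|=\order(\mu).
\end{equation}

For the first bound, apply Lemma~\ref{lem:cutoff}. The polynomial $P$ annihilates the terms $n^j\lambda^{-n}$ and the components of all noncritical $\omega$. The terms $n^j\lambda^n$ decay exponentially as $n\to+\infty$. A critical $\omega$ contributes $\order(N_\omega^{2\kappa_\omega-1-m_\omega})=\order(\Lambda)$.

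For the second bound, $P(\zeta)P(1/\zeta)$ also annihilates the terms $n^j\lambda^n$, and it vanishes to order $2m_\omega$ at $\omega$. So only critical zeros contribute. With $y=m_\omega/(2\kappa_\omega-1)\in[1-\alpha,1)$, such a zero contributes
\[
\order\bigl(N_\omega^{2\kappa_\omega-1-2m_\omega}\bigr)=\order\bigl(\Lambda^{-(2y-1)/(1-y)}\bigr)=\order\bigl(\Lambda^{-(1-2\alpha)/\alpha}\bigr)=\order(\mu),
\]
because $(2y-1)/(1-y)$ is increasing in $y$.

\emph{Step 3: defining the forms.}
For an even kernel $k$ and finitely supported sequences $u,u'$, put $\cE_k(u,u')\triangleq\sum_{s,s'}k(s-s')u_su'_{s'}$ and $\cE_k(u)\triangleq\cE_k(u,u)$. Let $u^{\le t}$ denote $u$ with all terms after time $t$ set to zero. Define
\begin{align*}
K_t&\triangleq2\sum_{n>D}\bigl(\psi(n)-\theta(n)\bigr)z_{t-n},\\
W_t&\triangleq\Bigl[\cE_\psi(z^{\le t})-\sum_{s\le t}\bigl(z_s^2+(\Gamma z)_s^2\bigr)\Bigr]+\Bigl[\cE_{\theta^\ast}(\ell^{\le t})-\cE_\theta(z^{\le t})\Bigr].
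\end{align*}
All sums are finite, and the forms depend only on the permitted losses.

The coefficient of $\ell_{t-n}$ in $K_t$ equals $-2(P\theta)(n)$ for all $n$ beyond a fixed constant, and the other coefficients are $\order(1)$. Thus $K_t=\order(\Lambda)$ by \eqref{eq:kernel}.

Since $\psi-\theta$ vanishes on $[-D,D]$, we have $\cE_{\psi-\theta}(z^{\le t})-\cE_{\psi-\theta}(z^{\le t-1})=K_tz_t$. By \eqref{eq:kernel}, the increment of $\cE_{\theta^\ast}(\ell^{\le t})$ is $\order(\mu)$. Therefore
\[
W_t-W_{t-1}=K_tz_t-z_t^2-(\Gamma z)_t^2+\order(\mu).
\]
This gives \eqref{eq:energy-main}. Since $z$ is bounded, it also gives \eqref{eq:energy-step}.

It remains to bound $W_t$. By Parseval's identity, the first bracket equals $\sum_{s=t+1}^{t+H}(\Gamma z^{\le t})_s^2=\order(1)$. For the second bracket, let $\bar z\triangleq P(\ell^{\le t})$, so that $\cE_{\theta^\ast}(\ell^{\le t})=\cE_\theta(\bar z)$. We have $\bar z=z^{\le t}+b$, where $b$ is bounded and supported on $\{t+1,\dots,t+M\}$. Hence the second bracket equals
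\[
2\cE_\theta(b,\bar z)-\cE_\theta(b)=2\sum_{s=t+1}^{t+M}b_s\sum_{s'\le t}(P\theta)(s-s')\ell_{s'}+\order(1).
\]
Only positive arguments of $P\theta$ occur here, so \eqref{eq:kernel} bounds this by $\order(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one-step}]
Fix $t$ and let $t_0\triangleq t-D-1$. In this proof, expectations, variances, and covariances without a subscript are over independent $i,j\sim q_{t_0}$. Put
\[
\widetilde z_s\triangleq z_s-\E[z_s],\qquad
Y(i)^2\triangleq\sum_{s=t-D-H}^t\widetilde z_s(i)^2,\qquad
Z(i,j)^2\triangleq Y(i)^2+Y(j)^2+v_t,
\]
with $Y,Z\ge0$. Then $\E[Y^2]=v_t$, $\E[Z^2]=3v_t$, and $Z=\order(1)$.

\emph{Movement of the weights.}
For $t_0\le s\le t$, let $S_s\triangleq\sum_{t_0<s'\le s}\widetilde z_{s'}$. We have $\E[S_s]=0$ and $|S_s|=\order(Y)$, so $1\le\E[e^{-\eta S_s}]\le1+\order(\eta^2v_t)$. Therefore
\begin{equation}\label{eq:ratio}
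\frac{q_s}{q_{t_0}}=\frac{e^{-\eta S_s}}{\E[e^{-\eta S_s}]}=1-\eta S_s+\order\bigl(\eta^2(Y^2+v_t)\bigr).
\end{equation}
It follows that $\E[z_t]-\E_{q_t}[z_t]=\E[(1-q_t/q_{t_0})\widetilde z_t]=\order(\eta v_t)$. Jensen's inequality gives $\E_{q_t}[z_t]\le\frac1\eta\log\E_{q_t}[e^{\eta z_t}]=F(R_{t-1})-F(R_t)$. Thus
\begin{equation}\label{eq:hedge}
\E[z_t]\le F(R_{t-1})-F(R_t)+\order(\eta v_t).
\end{equation}

\emph{Movement of the correction.}
Let $r_s(i,j)\triangleq\frac{q_s(i)q_s(j)}{q_{t_0}(i)q_{t_0}(j)}$. By \eqref{eq:ratio},
\[
r_s=1-\eta\bigl(S_s(i)+S_s(j)\bigr)+\order(\eta^2Z^2),
\qquad\text{and so}\qquad |r_s-1|=\order(\eta Z).
\]
Apply \eqref{eq:energy-step} to the difference between the losses of $i$ and $j$, and sum over at most $D+1$ rounds. This gives $|W_s-W_{t_0}|=\order(\Lambda Z+\mu)$ for $t_0\le s\le t$. Consequently,
\begin{align*}
2C_s=\E[r_sW_s]
&=\E[W_s]+\E[(r_s-1)W_{t_0}]+\E[(r_s-1)(W_s-W_{t_0})]\\
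&=\E[W_s]-\eta\,\E\bigl[(S_s(i)+S_s(j))W_{t_0}\bigr]+\order(\eta\Lambda v_t+\mu),
\end{align*}
where we also used $|W_{t_0}|=\order(\Lambda)$. Let $w(i)\triangleq\E_j[W_{t_0}(i,j)]$. Subtract the case $s=t-1$ from the case $s=t$, and use the symmetry of $W_{t_0}$ in $i$ and $j$. This gives
\[
C_t-C_{t-1}=\tfrac12\E[W_t-W_{t-1}]-\eta\Cov(w,z_t)+\order(\eta\Lambda v_t+\mu).
\]
By \eqref{eq:energy-main} and the linearity of $K_t$,
\begin{align*}
\tfrac12\E[W_t-W_{t-1}]
&\le\tfrac12\E\bigl[(K_t(i)-K_t(j))(z_t(i)-z_t(j))-(z_t(i)-z_t(j))^2\bigr]+\order(\mu)\\
&=\Cov(K_t,z_t)-\Var(z_t)+\order(\mu).
\end{align*}
The algorithm uses $c_{t-D}=K_t-\eta w$. Hence
\begin{equation}\label{eq:correction}
\Cov(c_{t-D},z_t)\ge C_t-C_{t-1}+\Var(z_t)-\order(\eta\Lambda v_t+\mu).
\end{equation}
Finally, $\ip{p_{t-D}}{z_t}=\E[z_t]-B\eta\Cov(c_{t-D},z_t)$. Substituting \eqref{eq:hedge} and \eqref{eq:correction} proves the lemma.
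\end{proof}

\section{Omitted Details in Section~\ref{sec:oco}}\label{app:oco}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
The function $G$ is bounded on the open unit disk, so $G_2$ has no zero in the closed disk. Thus $1/G_2$ has absolutely summable Taylor coefficients. The maps $x=G_2x'$ and $x'=(1/G_2)x$ are inverse to each other on bounded sequences, and each uses only present and past terms. Under this change of variables, $\bar x=G_1x'$.

Put $x''_t\triangleq x'_{t-h}$. Then $x''_t$ may depend on exactly the losses $(f_s)_{s<t}$, and
\[
\bar x_t=\sum_nP_n\,x''_{t+n-D}.
\]
For linear losses, the regret is therefore given by \eqref{eq:effective} with actions $x''$ and the possibly signed polynomial $P$.

\emph{Upper bound.}
If $D\ge0$, let $p''$ be the output of Algorithm~\ref{alg:main}. If $D<0$, let $p''_{t-D}=q_t$ with $\eta=c_0$. This choice is admissible, and the inequality $\E_{q_t}[z_t]\le F(R_{t-1})-F(R_t)$ gives the conclusion of Proposition~\ref{prop:master} with $\Lambda=1$ and $\mu=0$.

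In either case, put $p'_t=p''_{t+h}$ and $p=G_2p'$. By \eqref{eq:feasible} and $q_t/q_{t-1}=1+\order(\eta)$, we have $p'_{t-n}/p'_t=1+\order(c_0)$ for $0\le n\le\deg G_2$. Since $G_2(1)=1$, it follows that $p_t$ has mass one and that $p_t/p'_t=1+\order(c_0)$. So $p_t$ is a distribution when $c_0$ is small.

In the expert problem the learner plays $p_t$, and in OCO it plays the mean of $p_t$. In the latter case, $\bar x_t$ is the mean of the distribution $(Gp)_t=(G_1p')_t$, so Jensen's inequality applies. The bounds now follow as in Theorems~\ref{thm:upper} and~\ref{thm:oco}.

\emph{Lower bound.}
A scalar learner with $|x_t|\le1$ induces a learner with $|x''_t|\le b$, where $b$ is the sum of the absolute Taylor coefficients of $1/G_2$. Lemma~\ref{lem:scalar} then applies when $\alpha>0$ and the horizon is large. At every horizon, a single uniform sign forces expected regret at least $\sum_{n\ge h}\gamma_n>0$. The argument with independent segments in Theorem~\ref{thm:lower} completes the lower bounds.

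\emph{Thresholds.}
The zeros of $P$ are the reciprocals of the nonzero zeros of $G_1$. So the list of $P$ has $\deg G_1-\nu$ entries larger than $\frac12$, and it has $\deg G_1-\nu-\sum_\omega\lfloor m_\omega/2\rfloor$ entries that are at least $1$. We have $\alpha<\frac12$ exactly when the first count is at least $D+1=\deg G_1-h+1$, and $\alpha=0$ exactly when the second count is. These statements remain true when $D<0$, and they give the stated conditions on $h$.
\end{proof}

\end{document}
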